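# Decentralized Multi-Task Representation Learning from Heterogeneous and Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $T$ linear regression tasks in $\mathbb R^d$, with $n$ samples each, are stored at the nodes of a network, and that their parameters form a matrix of rank $r$. Existing decentralized guarantees for recovering this matrix assume standard Gaussian inputs and incoherence. Their sample size is quadratic in $r$ and grows with the condition number and the accuracy. We give an algorithm that needs only a second-moment bound and a small-ball condition on the inputs, whose distributions may be unknown and different for every task. It recovers every task to relative error $\epsilon$ from $n=O((r+d/s)\log^2(dT))$ samples per task, where $s$ measures how many tasks support each direction of the representation. For sub-Gaussian inputs, $n=O(r+d/s+\log T)$ suffices, which is order-optimal up to the additive $\log T$. Neither bound depends on $\epsilon$ or on the condition number. After an initialization of polylogarithmic length, the nodes compute $O(\log(1/\epsilon))$ sums of $d\times r$ matrices.

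## I. Introduction

Tasks that share a low-dimensional representation can be learned together from far fewer samples than each would need alone. Moothedath and Vaswani [1] showed that this remains true when the tasks are scattered over a network without a server. They assume that all inputs are standard Gaussian, and leave other input distributions to future work.

Data collected at different sites seldom share one distribution, and they may have heavy tails. Both features obstruct the usual analysis. If task $t$ has its own second-moment matrix $C_t$, spectral initialization estimates the vectors $C_t\theta_t^\star$, which need not lie in a low-dimensional subspace. A task with $n<d$ samples cannot estimate and invert $C_t$. With heavy tails, the squared loss also lacks the upper restricted isometry bounds that control a gradient step. This paper asks: *can a network learn the representation from such data with nearly the fewest possible samples, while exchanging only a few matrices of the size of the representation?*

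### A. Problem Setting and Notations

**Problem setting.** Task $t\in[T]$ has samples
$$y_{ti}=x_{ti}^\top\theta_t^\star,\qquad i=1,\dots,n .$$
The matrix $\Theta^\star=[\theta_1^\star,\dots,\theta_T^\star]\in\mathbb R^{d\times T}$ has rank $r$. Its column space is $\mathcal U$, with orthonormal basis $U^\star$. Its extreme nonzero singular values are $\sigma^\star_{\max}$ and $\sigma^\star_{\min}$, with ratio $\kappa$. The tasks are partitioned among the $L\le T$ nodes of a graph. In one round, each node may send a message to each neighbor. Every node must estimate $\mathcal U$ and the parameters of its own tasks.

**Preliminaries.** Our first assumption replaces incoherence. It says that deleting $k$ directions of $\mathcal U$ requires deleting at least $ks$ tasks.

**Assumption 1.1 (Spread).** For some $s>0$ and $\chi\ge1$, every $A\subseteq[T]$ with $k:=\lfloor |A|/s\rfloor<r$ satisfies
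$$\sigma_{r-k}(\Theta^\star_{[T]\setminus A})\ge\sigma^\star_{\max}/\chi .$$

Taking $A=[T]$ shows that $s\le T/r$. Every matrix satisfies the assumption, for some finite $\chi$, with $s$ equal to
$$s^\star:=\min_{V\subsetneq\,\mathcal U}\frac{|\{t:\theta_t^\star\notin V\}|}{r-\dim V}.$$
To see this, take $V$ to be the span of the columns outside $A$. The number $s^\star$ is the fractional base-packing number of the columns [27]. It equals $T/r$ if the columns are in general position in $\mathcal U$.

**Assumption 1.2 (Inputs).** The $x_{ti}$ are independent. For a constant $\alpha\in(0,1)$ and every unit vector $v$,
$$\mathbb E(x_{ti}^\top v)^2\le1,\qquad \Pr(|x_{ti}^\top v|\ge\alpha)\ge\alpha .$$

The inputs need not be centered, isotropic or identically distributed. We call them *light-tailed* if also $\mathbb E\exp((x_{ti}^\top v)^2)\le2$ for every unit $v$. Standard Gaussian inputs are light-tailed after division by 2.

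**Assumption 1.3 (Network).** The graph is undirected and connected. Its diameter is $D$.

The nodes know $r,s,\chi,\alpha$ and $\sigma^\star_{\max}$, just as they know $r,\mu,\kappa$ and $\sigma^\star_{\max}$ in [1]. We rescale the responses so that $\sigma^\star_{\max}=1$.

Each node replaces every sample with $\|x\|^2>2d/\alpha$ by $(0,0)$. By Markov's inequality, a given sample is replaced with probability at most $\alpha/2$. After halving $\alpha$, we may therefore assume Assumption 1.2 together with
$$\|x_{ti}\|\le\psi:=\sqrt{d/\alpha}. \tag{1}$$

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $P_S$ is the orthogonal projector onto $S$. The subspace distance $\mathrm{SD}_2(U,U^\star)$ is $\|(I-P_{\mathcal U})P_{\operatorname{range}U}\|$. For $\rho\in\mathbb R^N$, put $|\rho|_1=N^{-1}\sum_i|\rho_i|$ and $|\rho|_2=N^{-1/2}\|\rho\|$. Let
$$\ell:=\log(2dT\chi).$$
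The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$, and may change from line to line. The following constants are fixed:
$$c_0=\frac{\alpha^2}{2},\quad C_0=\frac5{c_0},\quad \zeta=\frac1{32C_0},\quad \omega=\frac{32}{\zeta},\quad c_1=\frac{\zeta^2}{2\omega^2},\quad C_1=\Big\lceil\frac{32\omega^2}{c_1}\Big\rceil .$$
The constant in the sample size is chosen after all the others.

### B. Contributions

Theorem 4.1 of [1] assumes standard Gaussian inputs and the incoherence bound $\|\theta^\star_t\|^2\le\mu^2r\sigma_{\max}^{\star2}/T$. It requires
$$nT\ge C\kappa^6\mu^2(d+T)r\,\big(\kappa^2r+\log(1/\epsilon)\big), \tag{2}$$
and its proof also uses $n\ge C\log T$. Its number of rounds grows as $\kappa^4\log^2(1/\epsilon)$. We improve this theorem in three ways.

1. **Inputs.** Gaussianity is replaced by Assumption 1.2. To our knowledge, no earlier efficient method, centralized or not, attains a nearly optimal sample size for heterogeneous inputs with only two moments.
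2. **Samples.** Under the hypotheses of [1], condition (2) becomes $nT\ge C(\mu^2\kappa^2dr+Tr+T\log T)$. Our theorem also covers coherent matrices.
3. **Communication.** The number of rounds is $O(D(\ell^4+\log(1/\epsilon)))$, so conditioning enters only through a logarithm.

The main new tool is an iteration that alternately grows and shrinks a shared low-rank regularizer. It reduces the geometric mean of the tasks' robust misfits by a constant factor per step on average, and all its steps use the same samples.

## II. Related Work

**Multi-task representation learning.** Alternating methods for isotropic Gaussian or sub-Gaussian inputs are analyzed in [3]–[6]. They use fresh samples in each iteration, and their sample sizes are at least of order $dr^2$. The moment estimators of [7], [8] treat noisy responses, with sharp rates in [8], but their error does not vanish with the noise. Task-specific sub-Gaussian inputs are allowed in [9], [10], which need $n\gtrsim d$. The first-order method of [11] has a rate linear in $r$, but assumes that each task's design is a near-isometry on all of $\mathbb R^d$, which forces $n\ge d$. The sharp regression rates of [12] are built on per-task least-squares statistics.

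**Decentralized algorithms.** The closest works are [1] and its successor by Kang and Moothedath [2]. The latter makes the number of consensus rounds per gradient step independent of $\epsilon$. It keeps the Gaussian and incoherence assumptions, and a sample size quadratic in $r$. Both papers single out a node 1, and [2] broadcasts from it. We compute sums on a spanning tree rooted there, which is a standard device.

**Techniques from other problems.** Our proof borrows the following ideas.

- Learning a shared quadratic regularizer appears in convex multi-task feature learning [16] and in reweighted least squares [17].
- Our shrinking step and its amortized analysis are a multiplicative form of Liberty's Frequent Directions [18].
- Allowing extra rank to compensate for a poorly conditioned loss follows [19].
- Solving part of a matrix first and completing the rest later is used in [20].
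- Reweighting to reduce coherence appears in [13], [14]. We compute our weights by a contraction like the one Cohen and Peng use for Lewis weights [15].
- We also use Mendelson's small-ball method [21], holdout reuse [22], the preconditioner of scaled gradient descent [23], and the tangent-space concentration argument from matrix completion [28].

## III. Decentralized Representation Learning

Let $J=\lceil C\log(2dT)\rceil$. Each task divides its samples into batches of equal size $N$: one for validation, one for gradient descent, and batches $1,\dots,J$ for initialization. In general these are disjoint, and $N=\lfloor n/(J+2)\rfloor$. For light-tailed inputs, batches $1,\dots,J$ are all the same batch, and $N=\lfloor n/3\rfloor$. We write $(X_t,y_t)$ for the batch in use.

### A. Network Sums

The nodes build a breadth-first tree rooted at node 1. A *network sum* adds local matrices up the tree and sends the result back down. It takes at most $2D$ rounds and two messages per tree edge.

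### B. Growing and Shrinking a Regularizer

Let $V$ be a subspace that has already been learned, and let $\Sigma\succeq0$ have range orthogonal to $V$. With $h(u)=\sqrt{1+u^2}-1$, define
$$G_t(\Sigma;y)=\min_{u\in V,\ v\in\mathbb R^d}\ \frac1N\sum_{i}h\big(y_i-x_{ti}^\top(u+\Sigma^{1/2}v)\big)+\frac12\|v\|^2 .$$
For $a\ge1$ we have $ah(u)\le h(au)\le a^2h(u)$. Hence
$$a\,G_t(\Sigma;y)\le G_t(\Sigma;ay)\le a^2G_t(\Sigma;y). \tag{3}$$

If $y_t\notin X_tV$, the *misfit* $q_t(\Sigma)>0$ is the unique solution of $G_t(\Sigma;y_t/q_t)=1$. Let $\bar\theta_t=u+\Sigma^{1/2}v$ attain this minimum, and put
$$\rho_t=y_t/q_t-X_t\bar\theta_t,\qquad g_t=\frac1N\sum_ih'(\rho_{ti})x_{ti},\qquad \hat\theta_t=q_t\bar\theta_t .$$
The first-order conditions give
$$g_t\perp V,\qquad \bar\theta_t=u+\Sigma g_t,\qquad \frac1N\sum_ih(\rho_{ti})+\frac12g_t^\top\Sigma g_t=1. \tag{4}$$
If $y_t\in X_tV$, put $q_t=0$ and $g_t=0$, and let $\hat\theta_t\in V$ fit the batch exactly.

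**Algorithm 1: Grow and shrink.** The input is a set $A$ of $m$ tasks, a subspace $V$, an integer $k\ge1$ and a target $\tau$. Set $\Sigma=0$, $R=C_1k$ and $K=\lceil C\log(1/\tau)\rceil$. Repeat the following steps.

1. Each $t\in A$ computes $q_t,g_t,\hat\theta_t$. If at least $c_1m$ tasks have $q_t\le\tau$, or if $K$ updates have been made, return the $\hat\theta_t$.
2. Let $H=I+\Sigma$, $z_t=H^{1/2}g_t$ and $Z=[z_t]_{t\in A}$. Let $P$ project onto the range of $(ZZ^\top)^{\lceil C\ell\rceil}Z\Omega$, where $\Omega\in\mathbb R^{m\times k}$ is a fresh standard Gaussian matrix.
3. *Grow:* set $\Sigma^+=\Sigma+H^{1/2}PH^{1/2}$.
4. *Shrink:* let $\lambda$ be the $(R+1)$-th largest eigenvalue of $I+\Sigma^+$, or $\lambda=1$ if $R\ge d$. Replace $\Sigma$ by $\Sigma'=\lambda^{-1}(\Sigma^+-(\lambda-1)I)_+$.

Here $(\cdot)_+$ is the positive part. By induction, $\Sigma$ has rank at most $R$ and range orthogonal to $V$. Each multiplication by $ZZ^\top$ is one network sum of $d\times k$ matrices.

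### C. Initialization

Algorithm 1 solves a constant fraction of the tasks given to it. We identify these by validation, remove them, and repeat. Put
$$\epsilon_0=e^{-C\ell^2},\qquad \Lambda=C\chi\sqrt{dT},\qquad \tau_j=\epsilon_0\Lambda^{j-J-1}.$$

**Algorithm 2: Initialization.** Set $A=[T]$ and $\Gamma=0$. For each level $j=1,\dots,J$, do the following.

1. Let $k=\min(r,\lfloor|A|/s\rfloor)$. If $k=0$, leave the loop. Otherwise let $V$ be the span of the top $r-k$ eigenvectors of $\Gamma$.
2. Run Algorithm 1 on batch $j$ with input $(A,V,k,\tau_j)$.
3. Accept $t\in A$ if at most $\alpha N/2$ of its validation samples have $|y_{ti}-x_{ti}^\top\hat\theta_t|>2C_0\tau_j/\alpha$. Remove each accepted $t$ from $A$, and add $\hat\theta_t\hat\theta_t^\top$ to $\Gamma$.

Output the matrix $U_0$ of the top $r$ eigenvectors of $\Gamma$.

### D. Minimization over $B$ and Weighted GD for $U$

The last stage is the alternating gradient descent and minimization (GDmin) scheme of [1], [3], with task weights and a preconditioner. Put
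$$\varrho=(16\chi^2rT)^{-1},\qquad i_0=\lfloor\log_2T\rfloor+1,\qquad \vartheta=\big(2i_0\log(1/\varrho)\big)^{-1}.$$

**Algorithm 3: The complete algorithm.**

1. Obtain $U_0$ from Algorithm 2. On batch 1, compute $\hat b_t=(X_tU_0)^\dagger y_t$.
2. Write $M(w)=\sum_tw_t\hat b_t\hat b_t^\top$. Starting from $w=\mathbf 1$, update all weights in parallel $\lceil\vartheta^{-1}\log(1/\vartheta)\rceil$ times by
$$w_t\leftarrow\max\big\{1,\ \tfrac s4\,\hat b_t^\top M(w)^{-1}\hat b_t\big\}^{-(1-\vartheta)}.$$
Then set $M=M(w)$.
3. Switch to the gradient batch, and write $b_t(U)=(X_tU)^\dagger y_t$. Starting from $U=U_0$, with a constant step size $\eta$, repeat $T_{\rm gd}$ times:
$$U\leftarrow U+\frac\eta N(I-U_0U_0^\top)\sum_tw_tX_t^\top\big(y_t-X_tUb_t(U)\big)\hat b_t^\top M^{-1}.$$
4. Output $U$ and $\theta_t=Ub_t(U)$.

## IV. Main Results and Discussion

### A. Main Result

**Theorem 4.1.** Let Assumptions 1.1–1.3 hold. Suppose that either

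- **(a)** $n\ge C(r+d/s)\log^2(2dT)$, or
- **(b)** the inputs are light-tailed and $n\ge C(r+d/s+\log T)$.

Then, with probability at least $1-1/d$, the following holds for all $\epsilon\in(0,1/2)$. Algorithm 3 with $T_{\rm gd}=\lceil C\log(1/\epsilon)\rceil$ gives every node the same $U$, and
$$\mathrm{SD}_2(U,U^\star)\le\epsilon,\qquad \|\theta_t-\theta_t^\star\|\le\epsilon\|\theta_t^\star\|\quad\text{for all }t\in[T].$$
It uses $O(\ell^4+\log(1/\epsilon))$ network sums, each of $O(dr)$ scalars.

**Corollary 4.2.** If $\|\theta^\star_t\|^2\le\mu^2r\sigma_{\max}^{\star2}/T$ for all $t$, then Assumption 1.1 holds with $s=T/(2\mu^2\kappa^2r)$ and $\chi=\sqrt2\kappa$. In particular, under the hypotheses of [1], the conclusion of Theorem 4.1 holds when
$$nT\ge C(\mu^2\kappa^2dr+Tr+T\log T).$$

*Proof.* Let $k=\lfloor|A|/s\rfloor<r$. Then
$$\sigma_{k+1}^2(\Theta_A^\star)\le\frac{\|\Theta_A^\star\|_F^2}{k+1}\le\frac{|A|\,\sigma_{\min}^{\star2}}{2s(k+1)}\le\frac{\sigma_{\min}^{\star2}}2 .$$
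Weyl's inequality gives $\sigma_{\min}^{\star2}\le\sigma_{r-k}^2(\Theta^\star_{[T]\setminus A})+\sigma_{k+1}^2(\Theta^\star_A)$, and the claim follows. ∎

For a coherent example, let $u,v$ be orthonormal and let $T\ge9$ be odd. Take $\theta_1^\star=v$, and split the other tasks equally between $u+v/T$ and $u-v/T$. Here $\mu^2\kappa^2\gtrsim T$, so (2) needs $n\gtrsim d$. Assumption 1.1 holds with $s=T/4$ and $\chi=T^{3/2}$, so part (b) needs only $n=O(d/T+\log T)$.

A parameter count shows that the term $r+d/s$ cannot be improved near any matrix.

**Proposition 4.3.** Suppose that $n<\max(r,d/s^\star)$, and let $0<\delta<\sigma^\star_{\min}$. There is a random rank-$r$ matrix $\Theta$, independent of the inputs and with $\|\Theta-\Theta^\star\|_F\le\delta$, for which every estimator satisfies
$$\Pr(\|\hat\Theta-\Theta\|_F\le\epsilon)\le2\epsilon\sqrt{dr}/\delta .$$

*Proof.* If $n<r$, let $\mathcal F=\{ue_1^\top:u\in\mathcal U\}$. This space has dimension $r$ and affects only $n$ responses.

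Otherwise, let $V$ attain $s^\star$, let $k=r-\dim V$, and let $Y\in\mathbb R^{d\times k}$ be a basis of $\mathcal U\cap V^\perp$. Take $\mathcal F=\{\Delta Y^\top\Theta^\star:\Delta\in\mathbb R^{d\times k}\}$. This space has dimension $dk$ and affects only $ns^\star k<dk$ responses.

In both cases, for any inputs, the responses are constant along some direction in $\mathcal F$. Let $\Theta-\Theta^\star$ be uniform in the Frobenius ball of radius $\delta$ in $\mathcal F$. Then $\Theta$ has rank $r$. Fix the inputs and the estimator's randomness. The estimator succeeds on a set of length at most $2\epsilon$ on each line in that direction. With $p=\dim\mathcal F\le dr$, the ratio of the volumes of the $(p-1)$- and $p$-dimensional balls of radius $\delta$ is at most $\sqrt p/\delta$. Fubini's theorem gives the bound. ∎

The term $\log T$ in (b) is also necessary for some light-tailed inputs. Take scaled Rademacher inputs and $\theta_t^\star=\pm(e_1+e_2)$ with random signs. If $n\le\log_2T$, then with probability at least $1-1/e$ some task has only zero responses, and its sign cannot be determined.

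### B. Time and Communication Complexity

Since $\log(1/\tau_j)=O(\ell^2)$, each of the $O(\ell)$ levels makes $O(\ell^2)$ updates. Each update uses $O(\ell)$ network sums. The estimates at one level lie in the common subspace $V+\operatorname{range}\Sigma$, of dimension $O(r)$, so one further sum updates $\Gamma$ in factored form. The weights take $O(\ell^3)$ sums, and each gradient step takes one. This gives the count in Theorem 4.1.

**Corollary 4.4.** Algorithm 3 takes $O(D(\ell^4+\log(1/\epsilon)))$ rounds, and each link carries $O(dr(\ell^4+\log(1/\epsilon)))$ scalars.

Local work consists of $O(nTdr(\ell^4+\log(1/\epsilon)))$ arithmetic operations, eigendecompositions of size $O(r\ell)$, and $O(\ell^3)$ evaluations of $q_t$ per task. Each evaluation is a convex program in $O(r)$ variables. As in [1], we work with exact real numbers. We treat these small problems as solved exactly.

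**Remark 1.** Let $W$ be the consensus matrix of [1], and let $\gamma<1$ be its second largest eigenvalue modulus. All entries of $W^j$ are positive once $\gamma^j<1/L$, so $D\le1+\log L/\log(1/\gamma)$. Thus a network sum takes at most a constant multiple of the rounds of one consensus call in [1]. Our start-up term $\ell^4$ can still exceed the costs in [1], [2] when $\kappa$ is constant and $\epsilon$ is moderate.

### C. Proving Theorem 4.1

Theorem 4.1 follows from the next two results and a union bound. Both assume its hypotheses.

**Theorem 4.5 (GDmin iterations).** Let the constant in $\epsilon_0$ be large enough. Outside an event of probability $1/(2d)$, the bound $\mathrm{SD}_2(U_0,U^\star)\le\epsilon_0$ implies the error bounds of Theorem 4.1.

**Theorem 4.6 (Initialization).** With probability at least $1-1/(2d)$, Algorithm 2 returns $U_0$ with $\mathrm{SD}_2(U_0,U^\star)\le\epsilon_0$.

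In case (a) we have $N\ge C(r+d/s)\log(2dT)$. In case (b), the inequality $\log d\le d/T+\log T$ gives $N\ge C(r+d/s+\log(2dT))$. We call a probability *negligible* if it is at most $(2dT)^{-C'}$, where $C'$ can be made as large as desired by enlarging the constants in $K$ and $n$. A union of $O(TJ)$ negligible events is negligible.

Fix a batch. Task $t$ is *regular* on a subspace $S$ if $|X_tv|_1\ge c_0\|v\|$ for all $v\in S$. For a subspace $Q$, define
$$\beta_t(Q)=\max_{f\in Q,\ \|f\|\le1}|X_tf|_2,\qquad \mathrm{tail}_t(Q)=\max_{f\in Q,\ \|f\|\le1}\frac1N\sum_i(|x_{ti}^\top f|-\omega)_+ .$$
Both theorems use the following lemmas, which are proved in Appendix B.

**Lemma 4.7.** Outside a negligible event, for every subspace $Q$ of dimension $p\le cN$, at most $Cpd/N$ tasks fail to be regular on $\mathcal U+Q$. In particular, every task is regular on $\mathcal U$.

**Lemma 4.8.**

(a) For a fixed set $A$ of $m$ tasks and any $p\ge1$,
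$$\mathbb E\sup_{\dim Q\le p}\Big(\frac1m\sum_{t\in A}\mathrm{tail}_t(Q)^2\Big)^{1/2}\le\frac1{4\omega}+\frac{4\omega}{\sqrt N}+C\sqrt{\frac{p(d+m)\log(2dT)}{Nm}} .$$

(b) For light-tailed inputs, with probability at least $1-1/(10d)$, every $Q$ of dimension $p\le N$ satisfies
$$\sum_{t\in[T]}(\beta_t(Q)-8)_+^2\le Cpd/N .$$

(c) For any inputs, $\mathrm{tail}_t(Q)\le16/\omega+(\beta_t(Q)-8)_+$.

From now on we work on the event that Lemma 4.7 holds for every batch.

## V. Proving Theorem 4.5: GDmin Iterations

Assume that $\mathrm{SD}_2(U_0,U^\star)\le\epsilon_0$. Put $\bar U=U^\star(U_0^\top U^\star)^{-1}$ and $b_t=U_0^\top\theta_t^\star$. Then
$$\theta_t^\star=\bar Ub_t,\qquad U_0^\top\bar U=I,\qquad \|\bar U-U_0\|\le2\epsilon_0 .$$
Every iterate also satisfies $U_0^\top U=I$. Hence $E:=\bar U-U$ is orthogonal to $U_0$, and the singular values of $U$ and $\bar U$ are at least 1.

### A. The Minimization Step and the Weights

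Write $\bar X_t=X_t/\sqrt N$. By (1), $\|\bar X_t\|\le\psi$. Regularity on $\mathcal U$ gives $\sigma_{\min}(\bar X_t\bar U)\ge c_0$. If $\|E\|\le c_0/(2\psi)$, then $\sigma_{\min}(\bar X_tU)\ge c_0/2$ and $b_t(U)-b_t=(\bar X_tU)^\dagger\bar X_tEb_t$. Consequently,
$$\mathrm{SD}_2(U,U^\star)\le\|E\|,\qquad \|b_t(U)-b_t\|+\|Ub_t(U)-\theta_t^\star\|\le C\sqrt d\,\|E\|\,\|\theta_t^\star\|. \tag{5}$$

Apply (5) to $U_0$ on batch 1. It shows that $\hat B=[\hat b_t]$ is within $C\sqrt{dT}\epsilon_0$ of $U_0^\top\Theta^\star$. Thus, for all $A$ and $k$ as in Assumption 1.1,
$$\|\hat B\|\le2,\qquad \sigma_{r-k}(\hat B_{[T]\setminus A})\ge1/(2\chi). \tag{6}$$

**Lemma 5.1.** The vectors $a_t=\sqrt{w_t}\,M^{-1/2}\hat b_t$ satisfy $\sum_ta_ta_t^\top=I$ and $\|a_t\|^2\le30/s$. Moreover, $\|M\|\le4$ and $\|M^{-1}\|\le8\chi^2\varrho^{-i_0}=e^{O(\ell^2)}$.

*Proof.* The identity is immediate from the definition of $M$.

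If all weights change by factors in $[e^{-u},e^u]$, then so does each $\hat b_t^\top M(w)^{-1}\hat b_t$. The update is therefore a $(1-\vartheta)$-contraction of $\log w$ in the maximum norm. Let $w^\circ\le\mathbf 1$ be its fixed point, and let
$$l_t=w^\circ_t\,\hat b_t^\top M(w^\circ)^{-1}\hat b_t .$$
If $w_t^\circ=1$, then $l_t\le4/s$. Otherwise,
$$l_t=(4/s)(w^\circ_t)^{-\vartheta/(1-\vartheta)}>4/s .$$

Let $A_i=\{t:w^\circ_t<\varrho^i\}$ for $i\ge0$. By (6), all but at most $|A_i|/s$ eigenvalues of $M(w^\circ)$ are at least $\varrho^i/(4\chi^2)$. The matrix $M'=\sum_{t\in A_{i+1}}w_t^\circ\hat b_t\hat b_t^\top$ is bounded above by both $M(w^\circ)$ and $4\varrho^{i+1}I$. Taking the trace in an eigenbasis of $M(w^\circ)$ gives
$$\frac{4|A_{i+1}|}{s}\le\operatorname{tr}\big(M(w^\circ)^{-1}M'\big)\le\frac{|A_i|}s+16\chi^2r\varrho\le\frac{|A_i|+1}{s}.$$
Hence $|A_{i+1}|\le|A_i|/2$, and $A_{i_0}$ is empty.

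It follows that $w_t^\circ\ge\varrho^{i_0}=e^{-1/(2\vartheta)}$, and so $l_t\le4e/s$ for all $t$. The iteration starts at distance at most $1/(2\vartheta)$ from $\log w^\circ$ and ends at distance at most $1/2$. Thus $\|a_t\|^2\le4e^2/s\le30/s$ and $\varrho^{i_0}/2\le w_t\le1$. The bounds on $M$ follow from (6). ∎

### B. Curvature at the Solution

Now use the gradient batch. Let $\Pi_t(U)$ project onto the orthogonal complement of $\operatorname{range}(X_tU)$.

**Lemma 5.2.** There are constants $c_2,C_2>0$ such that, with probability at least $1-1/(10d)$, every $\Delta\in\mathbb R^{d\times r}$ with $P_{\mathcal U}\Delta=0$ satisfies
$$c_2\|\Delta\|_F^2\le\sum_t\|\Pi_t(\bar U)\bar X_t\Delta a_t\|^2\le C_2\|\Delta\|_F^2 .$$

*Proof in case (a).* Condition on the $a_t$, which are independent of the gradient batch. Consider tuples $(\Delta,u_1,\dots,u_T)$ with $u_t\in\mathcal U$. Their squared Euclidean norm equals $\sum_t\|\Delta a_t+u_t\|^2$.

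For the lower bound, keep only the rows with $\|P_{\mathcal U}x_{ti}\|^2\le2r/\alpha$. For such a row, the linear functional $x_{ti}^\top(\Delta a_t+u_t)$ has squared norm at most $C(r+d/s)$. Markov's inequality and Assumption 1.2 show that its square, multiplied by the indicator that the row is kept, has mean at least $(\alpha^3/2)\|\Delta a_t+u_t\|^2$. Outside a negligible event, the matrix Chernoff bound gives
$$\sum_t\|\bar X_t(\Delta a_t+u_t)\|^2\ge(\alpha^3/4)\|\Delta\|_F^2$$
for all tuples. Minimizing over the $u_t$ proves the lower bound.

For the upper bound, drop the projections. The functionals $\Delta\mapsto x_{ti}^\top\Delta a_t$ have squared norm at most $Cd/s$, and the sum of their squares has mean at most $N\|\Delta\|_F^2$. The matrix Chernoff bound applies again.

*Proof in case (b).* Call $t$ *bad* for $Q$ if it is not regular on $\mathcal U+Q$ or if $\beta_t(Q)>16$. Lemmas 4.7 and 4.8(b) give, for $\dim Q\le r$,
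$$\sum_{t\text{ bad for }Q}\big(1+\beta_t(Q)^2\big)\le Cd\dim Q/N. \tag{7}$$

Write the singular value decomposition as $\Delta=\sum_j\sigma_ju_jv_j^\top$, omitting zero terms. For $l\ge0$, let $\Delta_l$ collect the terms with $2^l\le j<2^{l+1}$, and let $Q_l=\operatorname{span}\{u_j:j<2^{l+1}\}$. Split $\Delta a_t=f_t+f_t'$, where $f'_t$ is the sum of $\Delta_la_t$ over those $l$ for which $t$ is bad for $Q_l$.

A task that is bad for $Q_l$ is also bad for $Q_{l+1}$. Hence $f_t$ is zero or lies in some $Q_l$ for which $t$ is not bad. Since $f_t\perp\mathcal U$,
$$c_0\|f_t\|\le\|\Pi_t(\bar U)\bar X_tf_t\|\le16\|f_t\|.$$
The $\Delta_l$ have orthogonal row spaces, so Cauchy–Schwarz gives
$$\|f'_t\|^2+\|\bar X_tf_t'\|^2\le\|a_t\|^2\sum_{l:\ t\text{ bad for }Q_l}\big(1+\beta_t(Q_l)^2\big)\sigma_{2^l}^2 .$$
Sum over $t$, using (7) and $\sum_l2^l\sigma_{2^l}^2\le2\|\Delta\|_F^2$. The total is at most $Cd\|\Delta\|_F^2/(Ns)$, which is an arbitrarily small multiple of $\|\Delta\|_F^2$. Since $\sum_t\|\Delta a_t\|^2=\|\Delta\|_F^2$, the triangle inequality gives both bounds. ∎

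### C. Proof of Theorem 4.5

We have $y_t-X_tUb_t(U)=\Pi_t(U)X_tEb_t$. In terms of $\Delta=EM^{1/2}$, the gradient step is therefore $\Delta\leftarrow\Delta-\eta\mathcal L_U(\Delta)$, where
$$\mathcal L_U(\Delta)=(I-U_0U_0^\top)\sum_t\bar X_t^\top\Pi_t(U)\bar X_t\,\Delta\,\tilde a_ta_t^\top,\qquad \tilde a_t=\sqrt{w_t}\,M^{-1/2}b_t .$$

Define $\mathcal L$ by replacing $U$ with $\bar U$ and $\tilde a_t$ with $a_t$. It is self-adjoint on $\{\Delta:U_0^\top\Delta=0\}$. On this space, $\|P_{\mathcal U}\Delta\|_F\le\epsilon_0\|\Delta\|_F$. Also, $\Pi_t(\bar U)\bar X_t$ vanishes on $\mathcal U$. Applying Lemma 5.2 to $(I-P_{\mathcal U})\Delta$ shows that the spectrum of $\mathcal L$ lies in $[c_2/2,C_2]$. We take $\eta=1/C_2$.

Initially $\|\Delta\|_F\le4\sqrt r\,\epsilon_0$. As long as this bound holds,
$$\|E\|\le4\sqrt r\,\|M^{-1/2}\|\epsilon_0,\qquad \|\Pi_t(U)-\Pi_t(\bar U)\|\le\frac{\psi\|E\|}{c_0},\qquad \|\tilde a_t-a_t\|\le C\sqrt d\,\|M^{-1/2}\|\epsilon_0 .$$
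Since $\|a_t\|\le1$, these bounds give
$$\|\mathcal L_U-\mathcal L\|\le CTd^2\|M^{-1/2}\|\epsilon_0 .$$
By Lemma 5.1, a large enough constant in $\epsilon_0=e^{-C\ell^2}$ makes this at most $c_2/4$, and also ensures that (5) applies.

By induction, each step multiplies $\|\Delta\|_F$ by at most $1-c_2/(4C_2)$. By (5) and the choice of $\epsilon_0$, both the subspace error and the relative task errors are at most $(1-c_2/(4C_2))^{T_{\rm gd}}$. ∎

## VI. Proving Theorem 4.6: Initialization

We first analyze one call of Algorithm 1. Call it *good* if, for every subspace $Q$ of dimension at most $R+k$,

- **(G1)** at most $c_1m/2$ tasks of $A$ fail to be regular on $\mathcal U+Q$, and
- **(G2)** $\sum_{t\in A}\mathrm{tail}_t(Q)^2\le\zeta^2m$.

In Subsections A and B, assume that the call is good, that $\tau\le1/(2dT)$, and that
$$\dim V=r-k,\qquad \delta:=\|(I-P_{\mathcal U})P_V\|\le\frac{c_0\tau}{4\psi}. \tag{8}$$

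### A. The Gradients Contain a Rank-$k$ Signal

**Lemma 6.1.** If $t$ is regular on $\mathcal U+\operatorname{range}\Sigma$, then $\|\hat\theta_t-\theta_t^\star\|\le C_0\max(q_t,\tau)$.

*Proof.* Let $e=\hat\theta_t-\theta_t^\star$. Since $|u|\le h(u)+1$, (4) gives $|X_te|_1\le2q_t$. This also holds when $q_t=0$.

The vector $e'=e-(I-P_{\mathcal U})P_V\hat\theta_t$ lies in $\mathcal U+\operatorname{range}\Sigma$, and $\|e-e'\|\le\delta(\|e\|+1)$. Regularity, (1) and (8) give
$$c_0\|e\|\le2q_t+(c_0+\psi)\delta(\|e\|+1)\le2q_t+\tfrac12c_0\tau(\|e\|+1).$$
Hence $\|e\|\le4q_t/c_0+\tau$. ∎

**Lemma 6.2.** If fewer than $c_1m$ tasks have $q_t\le\tau$, then $\sum_{j\le k}\sigma_j^2(Z)\ge32\zeta^2m$.

*Proof.* Let $\mathcal W=\mathcal U\cap V^\perp$. It is the orthogonal complement of $P_{\mathcal U}V$ in $\mathcal U$, so it has dimension $k$. By (8), we can write
$$\theta_t^\star=\phi_t+v_t+\xi_t,\qquad \phi_t\in\mathcal W,\quad v_t\in V,\quad \|\xi_t\|\le2\delta .$$

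By (G1), at least $m/2$ tasks have $q_t>\tau$ and are regular on $\mathcal U+\operatorname{range}\Sigma$. Fix such a task. Using $uh'(u)\ge h(u)$ and (4),
$$\frac{g_t^\top\theta_t^\star}{q_t}=\frac1N\sum_ih'(\rho_{ti})\rho_{ti}+g_t^\top\Sigma g_t\ge1 .$$
Since $g_t\perp V$ and $|g_t^\top\xi_t|\le2\psi\delta\le\tau/2$, we obtain
$$z_t^\top H^{-1/2}\phi_t=g_t^\top\phi_t\ge q_t/2 .$$

Projecting $\hat\theta_t-\theta_t^\star$ onto $V^\perp$ and applying Lemma 6.1 gives $\|\phi_t-q_t\Sigma g_t\|\le(C_0+1)q_t$. Also $\|H^{-1/2}\Sigma g_t\|^2\le g_t^\top\Sigma g_t\le2$. Therefore $\|H^{-1/2}\phi_t\|\le2C_0q_t$.

So the projection of $z_t$ onto the $k$-dimensional space $H^{-1/2}\mathcal W$ has norm at least $1/(4C_0)=8\zeta$. Summing squares over these tasks proves the lemma. ∎

### B. The Misfits Decrease

In one update, let $Q=\operatorname{range}\Sigma+\operatorname{range}P$. This space has dimension at most $R+k$, is invariant under $H^{\pm1/2}$, and contains $\operatorname{range}\Sigma^+$. The next two lemmas are trivial when $q_t=0$, so their proofs assume $q_t>0$.

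**Lemma 6.3 (Growing).** Let
$$\mathrm{gain}_t=\frac{(\|Pz_t\|-2\,\mathrm{tail}_t(Q))_+^2}{4\omega^2}.$$
Then $\mathrm{gain}_t\le1$ and $q_t(\Sigma^+)\le e^{-\mathrm{gain}_t/2}q_t(\Sigma)$.

*Proof.* Any vector $\Sigma^{1/2}v_1+H^{1/2}Pv_2$ can be written as $(\Sigma^+)^{1/2}v$ with $\|v\|^2\le\|v_1\|^2+\|v_2\|^2$. In particular, growing cannot increase $G_t$. We may therefore assume $Pz_t\ne0$.

Put $\bar z=Pz_t/\|Pz_t\|$ and $f=H^{-1/2}\bar z\in Q$. Then $\|f\|^2+f^\top\Sigma f=1$. For $\nu\ge0$, choose
$$v_1=\Sigma^{1/2}(g_t-\nu f),\qquad v_2=\nu\bar z .$$
Together with the same $u\in V$, these represent the point $\bar\theta_t+\nu f$. Its penalty is at most
$$\tfrac12g_t^\top\Sigma g_t-\nu g_t^\top\Sigma f+\nu^2 .$$
Because $|h'|\le1$ and $0\le h''\le1$, all real $\rho,x$ satisfy
$$h(\rho-\nu x)\le h(\rho)-\nu h'(\rho)x+\tfrac12\nu^2\omega^2+2\nu(|x|-\omega)_+ .$$
Average this inequality over the rows with $x=x_{ti}^\top f$, and add the penalty. Using (4) and $g_t^\top Hf=\|Pz_t\|$, we get
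$$G_t\big(\Sigma^+;y_t/q_t(\Sigma)\big)\le1-\nu\big(\|Pz_t\|-2\,\mathrm{tail}_t(Q)\big)+\nu^2\omega^2 .$$
The minimum of the right side over $\nu\ge0$ is $1-\mathrm{gain}_t$. The left side is positive, so $\mathrm{gain}_t<1$. By (3), $q_t(\Sigma^+)\le\sqrt{1-\mathrm{gain}_t}\,q_t(\Sigma)$. ∎

**Lemma 6.4 (Shrinking).** With $\omega_t=\omega+\mathrm{tail}_t(Q)$, we have $q_t(\Sigma')\le\lambda^{1+\omega_t^2}q_t(\Sigma^+)$.

*Proof.* Let $u+\Sigma^+g$ be the minimizer in (4) for $\Sigma^+$. For $\Sigma'$, try the point $u+\lambda\Sigma'g$. By construction,
$$0\preceq\Sigma^+-\lambda\Sigma'\preceq(\lambda-1)P_Q .$$
The new penalty is $\frac12\lambda^2g^\top\Sigma'g\le\frac\lambda2g^\top\Sigma^+g$. By (4), it exceeds the old penalty by at most $\lambda-1$.

Every $f\in Q$ satisfies $|X_tf|_1\le\omega_t\|f\|$, and so $\|P_Qg\|\le\omega_t$. The point therefore moves by a vector in $Q$ of norm at most $(\lambda-1)\omega_t$. Since $h$ is 1-Lipschitz, the loss rises by at most $(\lambda-1)\omega_t^2$. Bernoulli's inequality gives
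$$G_t\big(\Sigma';y_t/q_t(\Sigma^+)\big)\le1+(\lambda-1)(1+\omega_t^2)\le\lambda^{1+\omega_t^2}.$$
Now apply (3). ∎

**Proposition 6.5.** Except with negligible probability over the matrices $\Omega$, at least $c_1m/2$ of the estimates returned by Algorithm 1 have error at most $C_0\tau$.

*Proof.* If at least $c_1m$ tasks have $q_t\le\tau$ on return, the claim follows from (G1) and Lemma 6.1. Suppose instead that $K$ updates are made, and that the final set $A_0=\{t\in A:q_t\le\tau\}$ has fewer than $c_1m$ elements. We track
$$\Phi=\sum_{t\in A\setminus A_0}\log q_t .$$
These misfits are positive throughout, since whether $q_t=0$ does not depend on $\Sigma$. Initially $q_t\le|y_t|_1\le\psi$. Thus $\Phi$ falls by at most $m\log(\psi/\tau)$ in total.

*Decrease from growing.* Call an update *successful* if $\|PZ\|_F^2\ge\frac12\sum_{j\le k}\sigma_j^2(Z)$. By Proposition A.2 and Azuma's inequality, the probability that $K$ updates include fewer than $K/2$ successes is at most $e^{-cK}$, which is negligible.

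In a successful update, Lemma 6.2 gives $\|PZ\|_F\ge4\zeta\sqrt m$. By (G2) and the triangle inequality,
$$\sum_{t\in A}\mathrm{gain}_t\ge\zeta^2m/\omega^2=2c_1m .$$
The tasks in $A_0$ contribute at most $c_1m$ to this sum. By Lemma 6.3, growing lowers $\Phi$ by at least $c_1m/2$ in a successful update, and it never raises $\Phi$.

*Increase from shrinking.* By Lemma 6.4 and (G2), one shrinking step raises $\Phi$ by at most $4\omega^2m\log\lambda$.

Since $I+\Sigma^+=H^{1/2}(I+P)H^{1/2}$, growing raises $\log\det(I+\Sigma)$ by at most $k\log2$. Shrinking replaces each eigenvalue $x$ of $I+\Sigma^+$ by $\max(1,x/\lambda)$. It thus lowers the log-determinant by at least $(R+1)\log\lambda$. The log-determinant starts at zero and is never negative. Summing over the updates gives
$$\sum\log\lambda\le\frac{Kk\log2}{R+1}\le\frac K{C_1}.$$

*Conclusion.* Altogether, $\Phi$ falls by at least
$$Km\Big(\frac{c_1}4-\frac{4\omega^2}{C_1}\Big)\ge\frac{c_1Km}{8}.$$
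For a large enough constant in $K$, this exceeds $m\log(\psi/\tau)$, a contradiction. ∎

### C. Proof of Theorem 4.6

*Validation is correct.* Consider a candidate with error $e$ that is independent of its task's validation batch.

- If $\|e\|\le C_0\tau_j$, each residual exceeds the threshold with probability at most $\alpha/4$.
- If $\|e\|>2C_0\tau_j/\alpha^2$, each residual exceeds it with probability at least $\alpha$.

By Hoeffding's inequality, the test accepts in the first case and rejects in the second, except with probability $e^{-\alpha^2N/8}$.

To handle the reuse of the validation batch, fix $t$ and consider a modified run in which $t$ is always rejected. Its candidates for $t$ are independent of the validation batch of $t$. They coincide with the real candidates up to and including the level at which the real run accepts $t$. A union bound over the $TJ$ pairs $(t,j)$ shows that, outside a negligible event, every real test behaves as described above.

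*The learned subspaces satisfy (8).* At level 1 we have $k=r$ and $V=\{0\}$. At a later level $j$, let $\hat\Theta$ collect the accepted estimates, so that $\Gamma=\hat\Theta\hat\Theta^\top$. Correct validation gives
$$\|\hat\Theta-\Theta^\star_{[T]\setminus A}\|\le C\sqrt T\,\tau_{j-1}\le1/(2\chi).$$
If $k=r$, there is nothing to prove. If $k<r$, Assumption 1.1 gives $\sigma_{r-k}(\hat\Theta)\ge1/(2\chi)$. Hence
$$\|(I-P_{\mathcal U})P_V\|\le\frac{\|(I-P_{\mathcal U})\hat\Theta\|}{\sigma_{r-k}(\hat\Theta)}\le C\chi\sqrt T\,\tau_{j-1}. \tag{9}$$
The choice of $\Lambda$ turns (9) into (8).

*Enough levels are good.* The dimension $p=R+k$ satisfies $p\le(C_1+1)\min(r,m/s)$. Lemma 4.7 therefore gives (G1) at every level.

In case (b), parts (b) and (c) of Lemma 4.8 give
$$\Big(\sum_{t\in A}\mathrm{tail}_t(Q)^2\Big)^{1/2}\le\frac{16\sqrt m}{\omega}+\sqrt{Cpd/N}\le\zeta\sqrt m$$
simultaneously for all $A$ and $Q$. So every level is good, with probability at least $1-1/(10d)$.

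In case (a), batch $j$ is independent of everything computed before level $j$. Also $p(d+m)/m\le C(r+d/s)$, so the right side of Lemma 4.8(a) is at most $\zeta/2$. By Markov's inequality, (G2) holds with conditional probability at least $1/2$. Count levels that are not executed as good. By Azuma's inequality, at least $J/4$ levels are good, except with probability $e^{-J/8}\le1/(10d)$.

*Conclusion.* By Proposition 6.5 and correct validation, each executed good level multiplies $|A|$ by at most $1-c_1/2$. The constant in $J$ is chosen so that $T(1-c_1/2)^{J/4}<1$. The loop therefore ends with $|A|<s$. The argument for (9), now with $k=0$, gives
$$\mathrm{SD}_2(U_0,U^\star)\le\Lambda\tau_J=\epsilon_0 .$$
The excluded events have total probability at most $1/(2d)$. ∎

## VII. Conclusions

A network can recover every task of a shared linear representation from unknown, task-specific, heavy-tailed inputs. The sample size is within a factor $O(\log^2(2dT))$ of the parameter count, and is order-optimal up to an additive $\log T$ for light tails. The results concern noiseless responses and exact arithmetic, and we report no experiments. We leave open whether the logarithmic factors for heavy tails can be removed, and whether the $\ell^4$ cost of initialization can be reduced.

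## Appendix A. Preliminaries

**Proposition A.1** ([26]; [25, Theorems 5.1.1 and 6.1.1]).

1. *Symmetrization and contraction.* Let the $x_i$ be independent, the $\varepsilon_i$ independent random signs, and $\varphi$ a 1-Lipschitz function. For any family of tuples $f=(f_i)$ of real functions,
$$\mathbb E\sup_f\sum_i\big[\varphi(f_i(x_i))-\mathbb E\varphi(f_i(x_i))\big]\le2\,\mathbb E\sup_f\sum_i\varepsilon_if_i(x_i).$$
2. *Bounded differences.* Suppose a function of $p$ independent variables changes by at most $a$ when one variable changes. Then it exceeds its mean by $u$ with probability at most $e^{-2u^2/(pa^2)}$.
3. *Matrix Chernoff.* Let $S$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $a$. If $\mathbb ES\succeq uI$, then $S\succeq uI/2$ except with probability $pe^{-u/(8a)}$. If $\mathbb ES\preceq uI$, then $S\preceq2uI$ except with probability $pe^{-u/(3a)}$.
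4. *Matrix Bernstein.* Let $S$ be a sum of independent centered $d\times m$ matrices of norm at most $a$, and let $v=\max(\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|)$. Then
$$\mathbb E\|S\|\le\sqrt{2v\log(d+m)}+\tfrac a3\log(d+m).$$

**Proposition A.2** ([24, Theorems 1 and 12]). For any fixed $Z$, with probability at least $0.99$, the projector $P$ in Algorithm 1 satisfies
$$\|PZ\|_F^2\ge\sum_{j\le k}\sigma_j^2(Z)-\frac k2\sigma_{k+1}^2(Z)\ge\frac12\sum_{j\le k}\sigma_j^2(Z).$$

This is the per-vector guarantee for simultaneous iteration with error parameter $1/2$, summed over the $k$ vectors. If $\operatorname{rank}Z\le k$, then $PZ=Z$ almost surely and the claim is immediate.

## Appendix B. Proofs of Lemmas 4.7 and 4.8

Throughout, $\xi_t=\sum_{i\le N}\varepsilon_{ti}x_{ti}$, where the $\varepsilon_{ti}$ are independent random signs. Thus $\mathbb E\xi_t\xi_t^\top\preceq NI$.

*Proof of Lemma 4.7.* Fix $p$ and a set $A$ of $m=\lfloor Cpd/N\rfloor+1$ tasks. If $m>T$, there is nothing to prove. Let $\varphi(u)=\min(|u|,\alpha)$. Then $\mathbb E\varphi(x_{ti}^\top v)\ge\alpha^2$ for every unit $v$. Define
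$$Y=\sup\sum_{t\in A}\sum_i\big[\mathbb E\varphi(x_{ti}^\top v_t)-\varphi(x_{ti}^\top v_t)\big],$$
where the supremum is over $\dim Q\le p$ and unit vectors $v_t\in\mathcal U+Q$. If, for some such $Q$, no task of $A$ is regular on $\mathcal U+Q$, then $Y\ge\alpha^2Nm/2$.

We may assume that $Q\perp\mathcal U$. Symmetrization and contraction give
$$\mathbb EY\le2m\sqrt{Nr}+2\,\mathbb E\sup_Q\sum_{t\in A}\|P_Q\xi_t\| .$$
For a standard Gaussian vector $g$, we have $\|P_Q\xi\|=\sqrt{\pi/2}\,\mathbb E_g|\xi^\top P_Qg|$. Hence
$$\sum_{t\in A}\|P_Q\xi_t\|\le\sqrt{\pi p/2}\ \sup_{\|u\|\le1}\sum_{t\in A}|\xi_t^\top u| .$$
A second use of symmetrization and contraction bounds the mean of the last supremum by $m\sqrt N+2\sqrt{mNd}$. Therefore
$$\frac{\mathbb EY}{Nm}\le2\sqrt{\frac rN}+3\sqrt{\frac pN}+6\sqrt{\frac{pd}{Nm}}\le\frac{\alpha^2}4 .$$
By bounded differences, $\Pr(Y\ge\alpha^2Nm/2)\le e^{-\alpha^2Nm/8}$. A union bound over the at most $T^m$ sets $A$ and over $p\in\{0,\dots,d\}$ completes the proof. ∎

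*Proof of Lemma 4.8(a).* By duality, $\sup_Q(\sum_{t\in A}\mathrm{tail}_t(Q)^2)^{1/2}$ is the supremum of
$$\frac1N\sum_{t\in A}\sum_i(|x_{ti}^\top f_t|-\omega u_t)_+$$
over numbers $u_t\ge0$ with $\sum_tu_t^2\le1$ and matrices $F=[f_t]$ of rank at most $p$ with $\|f_t\|\le u_t$. Since $(|x|-\omega)_+\le x^2/(4\omega)$, each such sum has mean at most $\sqrt m/(4\omega)$.

Write $(|x|-\omega u)_+=(x-\omega u)_++(-x-\omega u)_+$, and apply symmetrization and contraction to each part. The nuclear norm of $F$ is at most $\sqrt p$. So the expected supremum of the centered sums is at most
$$\frac4N\Big(\sqrt p\ \mathbb E\big\|[\xi_t]_{t\in A}\big\|+\omega\sqrt{Nm}\Big).$$
Apply matrix Bernstein with $a=\psi$ and $v\le N(d+m)$. Since $N\ge\log(2dT)$, it gives
$$\mathbb E\big\|[\xi_t]_{t\in A}\big\|\le C\sqrt{N(d+m)\log(2dT)}.$$
Dividing by $\sqrt m$ proves the claim. ∎

*Proof of Lemma 4.8(b).* Fix $1\le p\le N$ and $F\in\mathbb R^{d\times p}$ with $\|F\|\le1$. Put $\beta=\|X_tF\|/\sqrt N$. A $1/2$-net of the unit sphere in $\mathbb R^p$ gives
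$$\mathbb Ee^{N\beta^2/4}\le5^p2^N\le10^N .$$
Since $(\beta-4)^2\le\beta^2-16$ for $\beta\ge4$,
$$\mathbb Ee^{N(\beta-4)_+^2/4}\le1+(10e^{-4})^N\le1+e^{-N}.$$
Let $\Psi(F)=\sum_t(\|X_tF\|/\sqrt N-4)_+^2$. The tasks are independent and $N\ge\log T$, so $\mathbb Ee^{N\Psi(F)/4}\le e$.

The unit ball of the operator norm has a $1/2$-net of size at most $5^{dp}$. By Markov's inequality and a union bound, with probability at least $1-1/(10d)$ we have $\Psi\le Cpd/N$ on this net for every $p$.

For any $F$ in the ball, $F/2$ lies in the convex hull of the net. Since $\Psi$ is convex, $\Psi(F/2)\le Cpd/N$. Taking $F$ to be an orthonormal basis of $Q$ proves the claim. ∎

*Proof of Lemma 4.8(c).* Let $f\in Q$ with $\|f\|\le1$. By rescaling, write $X_tf=\rho+\rho'$ with $|\rho|_2\le8$ and $|\rho'|_2\le(\beta_t(Q)-8)_+$. Then
$$(|\rho_i+\rho_i'|-\omega)_+\le\frac{\rho_i^2}{4\omega}+|\rho_i'| .$$
Averaging over $i$ proves the claim. ∎
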